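# A Short Proof of the Budget Allocation Rules for Stochastic Kriging with Biased Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a stochastic kriging metamodel is built from biased simulation estimates, the budget at a design point must be divided between reducing the bias and estimating the intrinsic variance. Chen and Kim [2014] derived optimal allocation rules for this problem, their main result being a rule for two-level simulation. In this paper, we give a short proof of these rules. It rests on one estimate obtained from the kriging equations and on comparisons with two explicit allocations. No matrix derivatives or first-order optimality conditions are needed. The proof applies to the exact mean squared error and to any nonsingular design with at least two points and a constant mean, and it bounds every optimal allocation from both above and below.

**Keywords:** Stochastic kriging; Biased estimators; Nested simulation; Optimal budget allocation

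## 1 Introduction

Stochastic kriging [Ankenman et al., 2010] predicts a response surface from replicated simulation outputs at a few design points. Outputs such as sample quantiles are biased, and the bias falls only when each replication receives more effort. The predictor also needs variance estimates, and these improve with the number of replications. Two-level simulation adds a further choice, because the effort within a replication is divided between outer scenarios and inner runs. For estimation at a single point with budget $N$, Gordy and Juneja [2010] show that these two numbers should have orders $N^{2/3}$ and $N^{1/3}$.

Chen and Kim [2014] study the corresponding problem for stochastic kriging. Their main result, Proposition 4, gives the orders of all three quantities when the variances are estimated. They decompose the mean squared error (MSE) in the manner of Kackar and Harville [1984] and Zimmerman and Cressie [1992], and linearize the kriging weights. They evaluate the resulting matrix derivatives for two design points, and then solve the optimality conditions of the approximate MSE by matching powers of $N$ in several cases. The approximation errors are not bounded, and the details for their $k$-point model are omitted. We know of no other proof of these rules.

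The effect of estimated covariance parameters has also been studied elsewhere. Das et al. [2004] justify second-order MSE approximations in mixed linear models. The online supplement of Chen and Kim [2016] expands the inverse of an estimated covariance matrix with an explicit remainder. Wang and Haaland [2019] bound the estimation error of stochastic kriging in terms of the design.

Our objective is a simpler and complete proof of the rules of Chen and Kim [2014]. The rules are theirs, as is the observation that the number of replications affects only lower-order terms of the two-level MSE. The simplification comes from leaving most of the MSE uncomputed. Let $n$ be the number of replications and $m$ the total number of outer scenarios. The MSE without bias and with known variances depends on $m$ alone, so it cancels exactly between allocations with the same $m$. Estimating the variances adds a term of order $1/(nm^2)$, as we show by subtracting two sets of kriging equations. One comparison then determines the order of $m$, and a second determines the order of $n$.

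Section 2 recalls the kriging equations. Section 3 gives the MSE estimate and the single-level rules, Section 4 treats two-level simulation, and Section 5 concludes. All proofs are in the Appendix, and none relies on a result of Chen and Kim [2014]. Our propositions carry the same numbers as theirs.

## 2 A Review of the Kriging Equations

The response surface is $Y(x)=\beta_0+M(x)$. Here $\beta_0$ is unknown, and $M$ is a mean zero Gaussian random field with variance $\tau^2$ and known covariance. Fix design points $x_1,\dots,x_k$ with $k\ge2$, and a prediction point $x_0$. Let $\Sigma_M$ be the covariance matrix of $\mathbf M=(M(x_1),\dots,M(x_k))^\top$, and let $\kappa=\operatorname{Cov}(\mathbf M,M(x_0))$. We assume that the smallest eigenvalue $\lambda$ of $\Sigma_M$ is positive. Write $\mathbf 1$ for the vector of ones and $P=I-\mathbf 1\mathbf 1^\top/k$ for the orthogonal projection onto $\mathbf 1^\perp$.

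Let $\bar Y$ be the vector of sample means at the design points. Suppose that a nonnegative diagonal matrix $D$ is used as its intrinsic variance-covariance matrix. The stochastic kriging predictor is
$$
\hat Y(x_0)=\hat\beta_0+\kappa^\top(\Sigma_M+D)^{-1}(\bar Y-\hat\beta_0\mathbf 1),\qquad
\hat\beta_0=\frac{\mathbf 1^\top(\Sigma_M+D)^{-1}\bar Y}{\mathbf 1^\top(\Sigma_M+D)^{-1}\mathbf 1}.
$$
Thus $\hat Y(x_0)=w(D)^\top\bar Y$, where $w(D)=(\Sigma_M+D)^{-1}(\kappa+\mu\mathbf 1)$ and the scalar $\mu$ makes the weights sum to one. Equivalently, the weights solve the kriging equations
$$
\mathbf 1^\top w(D)=1,\qquad P(\Sigma_M+D)\,w(D)=P\kappa. \tag{1}
$$

Put $V(z)=\mathbb E[(z^\top\mathbf M-M(x_0))^2]=\tau^2-2\kappa^\top z+z^\top\Sigma_Mz$. For $w=w(D)$ and any $z$ with $\mathbf 1^\top z=1$, expanding around $w$ gives the standard identity
$$
V(z)+z^\top Dz=V(w)+w^\top Dw+(z-w)^\top(\Sigma_M+D)(z-w), \tag{2}
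$$
because the cross term vanishes by (1). We write $u=w(0)$ for the noise-free weights and measure performance by the excess MSE
$$
R=\mathbb E\big[(\hat Y(x_0)-Y(x_0))^2\big]-V(u).
$$
Since $V(u)$ is a constant, minimizing $R$ is the same as minimizing the MSE.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. We write $a\lesssim b$ if $a\le Kb$ for a positive constant $K$ that depends on the model parameters but not on the budget or the allocation. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 3 Stochastic Kriging with Biased Estimates

### 3.1 The model

At each design point we make $n$ replications, each based on a sample of size $n_s$, and we put $m=n\,n_s$. The outputs are
$$
Y_j(x_i)=Y(x_i)+\varepsilon_j(x_i)+\xi_i,\qquad j=1,\dots,n,\quad i=1,\dots,k,
$$
where the bias vector $\xi$ is deterministic and $|\xi|\lesssim1$. The errors satisfy the assumption used by Chen and Kim [2014].

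**Assumption 1** *The errors $\varepsilon_j(x_i)$ are independent of each other and of $M$, and $\varepsilon_j(x_i)\sim\mathrm N(0,A_i/n_s)$ with constants $A_i>0$.*

The intrinsic variance-covariance matrix is therefore $\Sigma_\varepsilon=A/m$, where $A=\operatorname{diag}(A_1,\dots,A_k)$. For any deterministic $z$ with $\mathbf 1^\top z=1$, independence gives
$$
\mathbb E\big[(z^\top\bar Y-Y(x_0))^2\big]=V(z)+z^\top\Sigma_\varepsilon z+(z^\top\xi)^2. \tag{3}
$$

In single-level simulation the budget is $N=m$, and $\xi=Bn_s^{-\alpha}$ for a fixed $B\in\mathbb R^k$ and $\alpha>0$. The lemmas below use neither of these two specifications, so they also apply in Section 4.

As in Chen and Kim [2014], sample sizes are treated as real numbers, each at least one; Remark 2 discusses rounding. We keep $n$ an integer, with $n\ge2$ when the variances are estimated. An allocation is *optimal* if it minimizes the MSE for the given budget.

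### 3.2 Analysis of the model

#### 3.2.1 Intrinsic variance-covariance matrix known

From now on, write
$$
w=w(A/m),\qquad g(m)=V(w)+w^\top Aw/m-V(u).
$$
Both depend on the allocation only through $m$. When $\Sigma_\varepsilon$ is known, (3) gives
$$
R=g(m)+(w^\top\xi)^2. \tag{4}
$$
We need only the following facts about $g$ and $w$.

**Lemma 1** *For $m\ge1$, we have $g(m)\asymp1/m$ and $|w|\asymp1$. As $m\to\infty$, $w\to u$ and $m\,g(m)\to u^\top Au$.*

In single-level simulation, (4) reads $R=g(N)+(w^\top B)^2(n/N)^{2\alpha}$. This is nondecreasing in $n$, which proves the first rule.

**Proposition 1** *If $\Sigma_\varepsilon$ is known, the allocation $n=1$, $n_s=N$ is optimal.*

#### 3.2.2 Intrinsic variance-covariance matrix unknown

Let $S_i^2$ be the sample variance of the $n$ outputs at $x_i$. The predictor now uses the weights $\hat w=w(\hat\Sigma_\varepsilon)$, where $\hat\Sigma_\varepsilon=\operatorname{diag}(S_1^2,\dots,S_k^2)/n$. The next lemma gives the cost of this substitution.

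**Lemma 2** *When $\Sigma_\varepsilon$ is estimated, $R\ge g(m)$ and*
$$
R=g(m)+(w^\top\xi)^2+\rho,\qquad|\rho|\lesssim\frac1{nm^2}. \tag{5}
$$
*Moreover, $\rho\asymp1/(nm^2)$ whenever $1/m$ and $|\xi|$ are below a sufficiently small positive constant.*

Thus more replications reduce the cost of estimation but increase the bias. An elementary lemma settles this trade-off in both the single-level and the two-level setting.

**Lemma 3** *Fix $p>0$. For $t>0$, put*
$$
\varphi(n)=\frac{n^p}{t^{p+1}}+\frac1n,\qquad n_0=\lceil t\rceil+1 .
$$
*If $n\ge1$ and $\varphi(n)\lesssim\varphi(n_0)$, then $n\asymp\max(1,t)$. The constants in both relations are independent of $t$.*

**Proposition 2** *Suppose that $\Sigma_\varepsilon$ is estimated and $u^\top B\ne0$. For all large $N$, every optimal allocation satisfies*
$$
n\asymp\max\big(1,N^{2(\alpha-1)/(2\alpha+1)}\big),\qquad n_s\asymp\min\big(N,N^{3/(2\alpha+1)}\big).
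$$

The proofs are in Appendix A.1. The condition $u^\top B\ne0$ says that the leading bias term does not vanish, which is implicit in the derivation of Chen and Kim [2014]. The maximum with 1 matters only for $\alpha<1$, where their exponent for $n$ is negative.

## 4 Extension to Two-Level Simulations

### 4.1 The extended model

Each replication now consists of $n_{\rm out}\ge1$ outer scenarios with $n_{\rm in}\ge1$ inner runs per scenario. Assumption 1 holds with $n_s=n_{\rm out}$, and
$$
m=n\,n_{\rm out},\qquad N=m\,n_{\rm in},\qquad
\xi=\frac{B}{n_{\rm in}}+\frac{C}{n_{\rm out}^{\gamma}},
$$
where $B,C\in\mathbb R^k$ and $\gamma\ge1$ are fixed. The two sources of bias are required to act in the same direction.

**Assumption 2** $(u^\top B)(u^\top C)>0$.

This setting contains both models of Chen and Kim [2014]. In their two-design-point model, the design points have correlation $r_{12}$ with each other and correlations $r_1,r_2$ with $x_0$. Then (1) gives
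$$
u=\frac{(1-r_{12}+r_1-r_2,\ \ 1-r_{12}+r_2-r_1)^\top}{2(1-r_{12})}.
$$
Their constants are $\nu_1=2(1-r_{12})u^\top B$ and $\nu_3=2(1-r_{12})u^\top C$, so Assumption 2 is exactly their hypothesis $\nu_1\nu_3>0$. In their $k$-design-point model, $\Sigma_M=\tau^2I$ and $\kappa=\tau^2r_0\mathbf 1$. There $u=\mathbf 1/k$, and the condition reads $(\sum_iB_i)(\sum_iC_i)>0$.

### 4.2 Analysis of the extended model

#### 4.2.1 Intrinsic variance-covariance matrix known

**Proposition 3** *Suppose that Assumptions 1 and 2 hold and $\Sigma_\varepsilon$ is known. For all large $N$, every optimal allocation has $n=1$, $n_{\rm out}\asymp N^{2/3}$ and $n_{\rm in}\asymp N^{1/3}$.*

#### 4.2.2 Intrinsic variance-covariance matrix unknown

We now state the main result.

**Proposition 4** *Suppose that Assumptions 1 and 2 hold and $\Sigma_\varepsilon$ is estimated. For all large $N$, an optimal allocation exists. Every optimal allocation has $R\asymp N^{-2/3}$ and $n_{\rm in}\asymp N^{1/3}$, and*
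$$
\begin{aligned}
&n\asymp N^{(2\gamma-3)/(3\gamma+3)},&&n_{\rm out}\asymp N^{5/(3\gamma+3)}&&\text{if }\gamma>3/2,\\
&n\asymp1,&&n_{\rm out}\asymp N^{2/3}&&\text{if }\gamma\le3/2.
\end{aligned}
$$

Both propositions are proved in Appendix A.2. The proof also explains the threshold $3/2$. Once $m\asymp N^{2/3}$ is fixed, the bias depends on $n$ mainly through the product of its inner and outer parts, which contributes order $N^{-1/3}(n/m)^\gamma$ to the MSE. For bounded $n$, this is of smaller order than the estimation cost $1/(nm^2)$ exactly when $\gamma>3/2$. Only then does it pay to let $n$ grow.

**Remark 1** The function actually minimized by Chen and Kim [2014] is the approximation
$$
\frac{\Theta_1}{m}+\Theta_2\Big(\frac{\nu_1}{n_{\rm in}}+\frac{\nu_3}{n_{\rm out}^\gamma}\Big)^2+\frac{\Theta_3}{nm^2},
$$
with positive constants $\Theta_i$. Appendix A.2 applies to it unchanged, with $g=\Theta_1/m$, $(b,c)=\sqrt{\Theta_2}\,(\nu_1,\nu_3)$ and $\rho=\Theta_3/(nm^2)$, even if $n$ ranges over the reals $n\ge1$. Hence Proposition 4 holds whether optimality refers to the exact MSE or to this approximation.

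**Remark 2** By Lemmas 1 and 2 and Assumption 2, $R=(1+o(1))\,[\,u^\top Au/m+(u^\top\xi)^2\,]$ uniformly as $m\to\infty$. The optimal $n_{\rm out}$ and $n_{\rm in}$ tend to infinity. Rounding them down therefore respects the budget, preserves their orders, and changes $R$ by a factor $1+o(1)$. Like Chen and Kim [2014], we make no claim about the exact minimizer over integer triples.

**Remark 3** The constant mean can be replaced by a trend $f(x)^\top\beta$ whose design matrix $F$ has full column rank. The constraint on the weights becomes $F^\top z=f(x_0)$, and $P$ becomes the orthogonal projection onto $\ker F^\top$. Equations (1)–(4) and Proposition 1 then carry over. The other proofs use the constant mean only for the lower bounds on $|w|$ and on $\mathbb E|P\Delta w|^2$ in Appendix A.1. The first holds if $f(x_0)\ne0$. The second is needed only for large $m$, where it holds if $u_iP_{ii}\neq0$ for some $i$.

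## 5 Conclusions and Future Work

The allocation rules of Chen and Kim [2014] follow from two facts. The MSE without bias and with known variances depends only on the total sample size $m$, and estimating the variances adds a term of order $1/(nm^2)$. Neither fact requires a formula for the weights, so one argument covers every nonsingular design. We have kept the assumptions of normal errors and known spatial parameters. Without them the estimated weights need not be independent of the sample means, and a further argument would be required.

## A Appendix: Proofs

### A.1 Proofs of the results in Section 3

**Proof of Lemma 1:** Apply (2) first with $D=0$, $z=w$, and then with $D=A/m$, $z=u$. This gives
$$
\lambda|w-u|^2+\frac{w^\top Aw}{m}\ \le\ g(m)\ \le\ \frac{u^\top Au}{m}.
$$
Since $\mathbf 1^\top w=1$ implies $|w|^2\ge1/k$, and $A$ is positive definite, all the assertions follow. ∎

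**Proof of Lemma 2:** Put
$$
\Sigma=\Sigma_M+\Sigma_\varepsilon,\qquad\Delta=\hat\Sigma_\varepsilon-\Sigma_\varepsilon,\qquad\delta=\hat w-w,\qquad h=\frac1{m\sqrt n}.
$$
Note that $P\delta=\delta$ and $\|\Sigma\|\lesssim1$.

The mean and variance of a normal sample are independent, so $\hat w$ is independent of $(\bar Y,Y(x_0))$. Following Ankenman et al. [2010], we condition on the sample variances. Taking $z=\hat w$ in (3) and (2) gives
$$
R=g(m)+\mathbb E[\delta^\top\Sigma\delta]+\mathbb E[(\hat w^\top\xi)^2]\ \ge\ g(m). \tag{6}
$$
This is the decomposition in Lemma 1 of Chen and Kim [2014]. Substituting $\hat w=w+\delta$ yields the identity in (5) with
$$
\rho=\mathbb E[\delta^\top(\Sigma+\xi\xi^\top)\delta]+2(w^\top\xi)\,\xi^\top\mathbb E\delta .
$$
The first term is $\asymp\mathbb E|\delta|^2$, and the second has absolute value $\lesssim|\xi|^2|\mathbb E\delta|$. It therefore suffices to show that
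$$
\mathbb E|\delta|^2\lesssim h^2,\qquad|\mathbb E\delta|\lesssim h^2,\qquad\text{and}\qquad\mathbb E|\delta|^2\gtrsim h^2\ \text{ for large }m. \tag{7}
$$

The matrix $\Delta$ is diagonal with independent entries $A_i(Z_i-1)/m$, where $(n-1)Z_i\sim\chi^2_{n-1}$. The variable $Z_i-1$ has mean zero, variance $2/(n-1)$ and fourth moment $12(n+3)/(n-1)^3$. Hence
$$
\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|^4\lesssim h^4,\qquad
\mathbb E|P\Delta w|^2=\sum_iP_{ii}\,w_i^2\,\mathbb E\Delta_{ii}^2\asymp h^2,
$$
where the last step uses $P_{ii}=1-1/k$ and $|w|\asymp1$.

Subtracting the kriging equations (1) for $\hat w$ and $w$ gives the usual perturbation identity
$$
P\Sigma\delta+P\Delta\delta=-P\Delta w. \tag{8}
$$
All three bounds in (7) come from (8).

First, multiply (8) by $\delta^\top$. Since $\Sigma+\Delta=\Sigma_M+\hat\Sigma_\varepsilon\succeq\lambda I$, we get $\lambda|\delta|\le|P\Delta w|\lesssim\|\Delta\|$. Thus $\mathbb E|\delta|^2\lesssim h^2$, and also $\mathbb E|\Delta\delta|^2\lesssim h^4$.

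Second, take expectations in (8) to get $P\Sigma\,\mathbb E\delta=-P\,\mathbb E[\Delta\delta]$. Multiplying by $(\mathbb E\delta)^\top$ gives $\lambda|\mathbb E\delta|\le\mathbb E|\Delta\delta|\lesssim h^2$.

Third, take mean squares in (8) to get
$$
h^2\asymp\mathbb E|P\Delta w|^2\le2\|\Sigma\|^2\,\mathbb E|\delta|^2+2\,\mathbb E|\Delta\delta|^2\lesssim\mathbb E|\delta|^2+h^4 .
$$
Since $h\le1/m$, the term $h^4$ can be absorbed into the left side for large $m$. This proves (7). ∎

**Proof of Lemma 3:** If $t\ge1$, then $t\le n_0\le3t$, so $\varphi(n_0)\lesssim1/t$. Hence $(n/t)^p+t/n=t\varphi(n)\lesssim1$, which gives $n\asymp t$. If $t<1$, then $n_0=2$ and $n^p\le t^{p+1}\varphi(n)\lesssim t^{p+1}\varphi(2)\lesssim1$. ∎

**Proof of Proposition 2:** Here $m=N$, and $(w^\top B)^2\asymp1$ for large $N$ by Lemma 1. By (5),
$$
R-g(N)=(w^\top B)^2n_s^{-2\alpha}+\rho .
$$
As $N\to\infty$, this tends to zero at $n=2$, and $\rho\to0$ uniformly in $n$. Hence $n_s\to\infty$ along optimal allocations.

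Take $p=2\alpha$ and $t=N^{2(\alpha-1)/(2\alpha+1)}$ in Lemma 3. Since $t=o(N)$, the choice $n=n_0$ is feasible and also has $n_s\to\infty$. Thus $\xi\to0$ both at the optimum and at $n_0$, and for both Lemma 2 gives
$$
N^2\big(R-g(N)\big)\asymp N^{2-2\alpha}n^{2\alpha}+\frac1n=\varphi(n).
$$
An optimal $n$ therefore has $\varphi(n)\lesssim\varphi(n_0)$. Lemma 3 and $n_s=N/n$ finish the proof. ∎

### A.2 Proofs of the results in Section 4

**Proof of Proposition 4:** There are finitely many feasible $n$, and for each of them $n_{\rm in}$ ranges over $[1,N/n]$. On this interval, (6) is continuous by dominated convergence, since $|\delta|\lesssim\max_i|Z_i-1|$. So an optimal allocation exists.

Put $b=w^\top B$ and $c=w^\top C$, which depend on $m$ only. Replacing $\xi$ by $-\xi$ leaves $R$ unchanged. By Assumption 2 and Lemma 1, we may therefore assume that $b\asymp c\asymp1$ for large $m$.

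*Step 1: the orders of $m$ and $n_{\rm in}$.* For large $m$ we have $|\rho|\le g(m)/2$, so (5) gives
$$
R\asymp m^{-1}+n_{\rm in}^{-2}+n_{\rm out}^{-2\gamma}. \tag{9}
$$
The allocation $(n,n_{\rm out},n_{\rm in})=(2,\,N^{2/3}/2,\,N^{1/3})$ has $R\lesssim N^{-2/3}$, and hence so does any optimum. Since $R\ge g(m)\asymp1/m$ always holds, an optimum has $m\gtrsim N^{2/3}$. Then (9) applies to it, and gives $n_{\rm in}\gtrsim N^{1/3}$ and
$$
n_{\rm out}^{-\gamma}\lesssim N^{-1/3}. \tag{10}
$$
Because $m\,n_{\rm in}=N$, it follows that $m\asymp N^{2/3}$, $n_{\rm in}\asymp N^{1/3}$ and $R\asymp N^{-2/3}$.

*Step 2: the order of $n$.* Hold $m$ and $n_{\rm in}$ at their values in the given optimum, and vary $n$, with $n_{\rm out}=m/n$. The quantity $R_0=g(m)+b^2/n_{\rm in}^2$ does not change, and (5) becomes
$$
R-R_0=\frac{c}{n_{\rm out}^\gamma}\Big(\frac{2b}{n_{\rm in}}+\frac{c}{n_{\rm out}^\gamma}\Big)+\rho. \tag{11}
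$$
Whenever (10) holds, the bracket is $\asymp N^{-1/3}$ and $|\xi|\lesssim N^{-1/3}$, so Lemma 2 gives $\rho\asymp1/(nm^2)$. Consequently,
$$
m^2(R-R_0)\asymp N^{-1/3}m^{2-\gamma}n^\gamma+\frac1n\asymp N^{1-2\gamma/3}n^\gamma+\frac1n=\varphi(n), \tag{12}
$$
where $\varphi$ is the function in Lemma 3 with $p=\gamma$ and $t=N^{(2\gamma-3)/(3\gamma+3)}$.

The optimum satisfies (10) by Step 1. The choice $n=n_0\asymp\max(1,t)$ has
$$
n_{\rm out}\asymp\frac{m}{\max(1,t)}\asymp\min\big(N^{2/3},N^{5/(3\gamma+3)}\big). \tag{13}
$$
As $\gamma\ge1$, this gives $n_{\rm out}^\gamma\gtrsim N^{2/3}$, so this choice is feasible and also satisfies (10). By optimality and (12), the optimal $n$ has $\varphi(n)\lesssim\varphi(n_0)$. Lemma 3 yields $n\asymp\max(1,t)$, so the optimal $n_{\rm out}$ satisfies (13) as well. Finally, $t>1$ exactly when $\gamma>3/2$, which gives the two cases in the statement. ∎

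**Proof of Proposition 3:** By (4), Step 1 above and (11) hold with $\rho=0$. The right side of (11) is then strictly increasing in $n$. Hence $n=1$ and $n_{\rm out}=m\asymp N^{2/3}$. ∎
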